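\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\qed}{\hfill$\Box$}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of deletion invariance for discrete measures satisfying the Ghirlanda-Guerra identities.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Panchenko proved that a discrete random measure which satisfies the Ghirlanda-Guerra identities, and is not a point mass, keeps its distribution up to rotations when each atom is deleted independently with probability $1/2$ and the measure is renormalized. We give a short self-contained proof, which also covers any deletion probability less than one and the exponential change of density by random signs. One differentiation formula and the sign of a Taylor remainder show that the new law of the overlaps is dominated by the old one, and so the two are equal.
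\end{abstract}
\vspace{0.5cm}
Key words: Ghirlanda-Guerra identities, random measures, thinning.

\section{Introduction and main result.}

Let $\mu=\sum_{\alpha\in A}w_\alpha\delta_{\xi_\alpha}$ be a discrete random probability measure on the unit ball of a separable Hilbert space. The countable set $A$ labels the atoms, so the points $\xi_\alpha$ are distinct. Given the weights and the points, let $\alpha^1,\alpha^2,\ldots$ be independent indices with distribution $(w_\alpha)$, called replicas, and write $\la\cdot\ra$ for the average over them. Their overlaps are $R_{\ell,\ell'}=\xi_{\alpha^\ell}\cdot\xi_{\alpha^{\ell'}}$, and we set $R^n=(R_{\ell,\ell'})_{\ell,\ell'\leq n}$. The Ghirlanda-Guerra identities \cite{GG} require that
\begin{equation}
\E\la fR_{1,n+1}^p\ra=\frac1n\,\E\la f\ra\,\E\la R_{1,2}^p\ra
+\frac1n\sum_{\ell=2}^n\E\la fR_{1,\ell}^p\ra
\label{GG}
\end{equation}
for all integers $n\geq2$, $p\geq1$ and all bounded measurable $f=f(R^n)$. Such measures describe limits of Gibbs measures in mean-field spin glasses. Invariance under random reweighting of the atoms was the main tool in the first results on their ultrametricity \cite{AA,PGG,Tal}.

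In \cite{PDel}, Panchenko showed that under (\ref{GG}) the law of the overlaps is preserved by the change of density proportional to $\exp t\eps_\alpha$, where $t\in\Reals$ and $(\eps_\alpha)$ are independent symmetric signs. Deletion invariance is the limit $t\to\infty$. His argument continues the invariance from one interval of $t$ to the next, and it takes as known the hardest step, that all derivatives in $t$ vanish at zero. That step is proved in Theorem 4 of \cite{PGG}, using an expansion over partitions of the replicas and properties of the Poisson-Dirichlet distribution; for a more direct proof of it, \cite{PDel} refers to Theorem 6.3 of \cite{Tal}. Alternatively, one can combine three results: the weights are Poisson-Dirichlet (see Theorem 2 of \cite{PGG}), the Gram matrix of the atoms is exchangeable and independent of the weights (Theorem 4 of \cite{PNew}; see Appendix B of \cite{PPotts} for a recent short proof of a related hierarchical statement), and Poisson-Dirichlet weights are invariant under independent reweighting \cite{BS}. The proof below starts from (\ref{GG}) and uses none of these results.

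It is convenient to make the change of density linear in its parameter. Let the marks $(y_\alpha)_{\alpha\in A}$ be i.i.d.\ copies of a random variable $y$ with values in $[0,1]$, independent of the weights and the points. For $0\leq s<1$, let $\la\cdot\ra_s$ be the average over replicas drawn with the weights
\begin{equation}
w_{\alpha,s}=\frac{w_\alpha(1-sy_\alpha)}{1-s\bar y},
\qquad\mbox{where}\quad \bar y=\sum_{\gamma\in A}w_\gamma y_\gamma.
\label{density}
\end{equation}

\begin{theorem}\label{Th1}
Under (\ref{GG}), we have $\E\la f\ra_s=\E\la f\ra$ for all $0\leq s<1$, all $n\geq2$ and all bounded measurable $f=f(R^n)$.
\end{theorem}

For $t\geq0$, the choice $y_\alpha=(1-\eps_\alpha)/2$ and $s=1-e^{-2t}$ gives $1-sy_\alpha=e^{-t}\exp t\eps_\alpha$, and negative $t$ follows by changing the sign of $\eps_\alpha$. Thus Theorem \ref{Th1} contains Theorem 1 of \cite{PDel} for every real $t$.

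Next, let $(\eta_\alpha)$ be i.i.d.\ with values in $\{0,1\}$ and mean $\theta\in(0,1]$, again independent of the weights and the points. Keeping only the atoms with $\eta_\alpha=1$ produces the measure
\begin{equation}
\mu'=\frac{\sum_{\alpha\in A}w_\alpha\eta_\alpha\delta_{\xi_\alpha}}{\sum_{\alpha\in A}w_\alpha\eta_\alpha},
\label{deleted}
\end{equation}
whose averages we denote by $\la\cdot\ra'$. A point mass has to be excluded here, because $\mu'$ is undefined once its only atom is deleted. Theorem 2 of \cite{PDel} is the case $\theta=1/2$ of the following.

\begin{theorem}\label{Th2} (Deletion invariance)
Suppose that $\mu$ satisfies (\ref{GG}) and is not almost surely a point mass. Then the denominator in (\ref{deleted}) is almost surely positive, and $\E\la f\ra'=\E\la f\ra$ for all $n\geq2$ and all bounded measurable $f=f(R^n)$.
\end{theorem}

{\it Remark 1.} The infinite overlap array tells us which replicas coincide. By the law of large numbers, it therefore determines the weights of the atoms together with their scalar products. List the atoms by decreasing weight, breaking any ties by first appearance in the sample. Theorem \ref{Th2} then shows that the weights and the Gram matrix have the same joint law for $\mu'$ as for $\mu$. This is equality in distribution up to rotations.

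{\it Remark 2.} Step 1 below is known and is included for completeness. It follows Lemma 1 and the proofs of Theorems 2 and 4 in \cite{PGG}, and its conclusion is the Chinese restaurant rule of \cite{Pit95}. The function $h_n$ in Step 2 is suggested by the tilting of marks in Proposition A.2 of \cite{BS}. Similar expressions occur in the transforms of Poisson-Dirichlet averages, which go back to Darling and Lamperti; see \cite{JLP,Pit18}. The idea of a Taylor expansion in which every derivative adds a replica is Panchenko's \cite{PGG,PDel,PNew}. What we add is the use of the recursion (\ref{key}) and of its positivity, which together replace the sums over partitions, the estimate of the remainder and the continuation in $t$.
\medskip

\noindent\textbf{Proof of Theorem \ref{Th1}.}
From now on $\Prob$ and $\E$ also include the randomness of the replicas, which are always drawn with the original weights $(w_\alpha)$. In particular, $\E f=\E\la f\ra$.
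\smallskip

{\it Step 1. The law of the next replica.}
A finite signed measure on $[-1,1]$ is determined by its moments, so the $p$th power in (\ref{GG}) can be replaced by the indicator of any Borel set. Let $q$ be the largest point in the support of the law of $R_{1,2}$. Any atom can be drawn twice, so almost surely $R_{\ell,\ell}\leq q$ for all $\ell$. If $a<q$, then $\delta=\Prob(R_{1,2}>a)>0$, and (\ref{GG}) gives by induction
$$
\Prob(R_{1,2}\leq a,\ldots,R_{1,n+1}\leq a)=\prod_{j=1}^n\Bigl(1-\frac{\delta}{j}\Bigr)\longrightarrow0.
$$
Hence $q\leq\sup_{\ell\geq2}R_{1,\ell}\leq\sqrt{qR_{1,1}}$, and therefore $R_{1,1}=q$ almost surely. All atoms thus have norm $\sqrt q$, and $\alpha^\ell=\alpha^{\ell'}$ exactly when $R_{\ell,\ell'}=q$.

Put $\zeta=\Prob(\alpha^1\neq\alpha^2)$. For $n\geq2$, let $\beta_1,\ldots,\beta_k$ be the distinct values among $\alpha^1,\ldots,\alpha^n$ in order of appearance, and let $n_1,\ldots,n_k$ be their multiplicities. The numbers $k$ and $n_i$ are functions of $R^n$. By symmetry, any of the $n$ replicas can play the role of the first one in (\ref{GG}). Using the indicator of $\{q\}$, we get
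\begin{equation}
\Prob(\alpha^{n+1}=\beta_i\mid R^n)=\frac{n_i-\zeta}{n},
\qquad
\Prob\bigl(\alpha^{n+1}\notin\{\beta_1,\ldots,\beta_k\}\mid R^n\bigr)=\frac{k\zeta}{n},
\label{rule}
\end{equation}
where the second formula follows by summing the first over $i$.
\smallskip

{\it Step 2. A differentiation formula.}
Let $u_i=y_{\beta_i}$, and let $\F_n$ be generated by $R^n$ and $u_1,\ldots,u_k$. Given all the overlaps, the marks of the distinct sampled indices are independent copies of $y$. So (\ref{rule}) also holds conditionally on $\F_n$, and a new index comes with a fresh copy of $y$. For $0\leq r<1$, define
$$
h_n(r)=\prod_{i=1}^k\frac{(1-ru_i)^{\zeta-n_i}}{c(r)},
\qquad\mbox{where}\quad c(r)=\E(1-ry)^\zeta.
$$
If $\alpha^{n+1}=\beta_i$, then $h_{n+1}/h_n=1/(1-ru_i)$. If $\alpha^{n+1}$ is a new index with mark $y$, then $h_{n+1}/h_n=(1-ry)^{\zeta-1}/c(r)$. Comparing these two cases and their probabilities (\ref{rule}) with the logarithmic derivative
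$$
\frac{h_n'(r)}{h_n(r)}=\sum_{i=1}^k(n_i-\zeta)\,\frac{u_i}{1-ru_i}
+k\zeta\,\frac{\E\bigl[y(1-ry)^{\zeta-1}\bigr]}{c(r)},
$$
we see that
\begin{equation}
h_n'(r)=n\,\E\bigl[y_{\alpha^{n+1}}h_{n+1}(r)\mid\F_n\bigr].
\label{key}
\end{equation}

{\it Step 3. An inequality is enough.}
By linearity we can assume that $0\leq f\leq1$. Fix $s\in[0,1)$ and let
$$
g=f\prod_{\ell=1}^n(1-sy_{\alpha^\ell})=f\prod_{i=1}^k(1-su_i)^{n_i},
\qquad
\varphi(r)=\E\bigl[g\,h_n(r)\bigr].
$$
At $r=s$ the powers $n_i$ cancel, and averaging over the marks given $R^n$ yields
\begin{equation}
\varphi(s)=\E\Bigl[f\prod_{i=1}^k\frac{(1-su_i)^\zeta}{c(s)}\Bigr]=\E\la f\ra.
\label{endpoint}
\end{equation}
For each $j$, the functions $h_j$ and $h_j'$ are bounded by nonrandom constants on compact subsets of $[0,1)$, so we may differentiate under the expectation. Since $g$ is $\F_n$-measurable, $m$ applications of (\ref{key}) give
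$$
\varphi^{(m)}(r)=n(n+1)\cdots(n+m-1)\,
\E\bigl[g\,y_{\alpha^{n+1}}\cdots y_{\alpha^{n+m}}\,h_{n+m}(r)\bigr]\geq0.
$$
Consequently every Taylor polynomial of $\varphi$ at zero is a lower bound for $\varphi$ on $[0,1)$. To find the coefficients, note that $h_{n+m}(0)=1$ and that averaging over the last $m$ replicas turns the product of their marks into $\bar y^m$. By (\ref{endpoint}) and the binomial series, whose terms here are nonnegative,
$$
\E\la f\ra=\varphi(s)\geq\sum_{m\geq0}\binom{n+m-1}{m}s^m\,\E\bigl[g\,\bar y^m\bigr]
=\E\,\frac{g}{(1-s\bar y)^n}=\E\la f\ra_s.
$$
The same inequality for $1-f$ is the reverse inequality for $f$. \qed
\medskip

\noindent\textbf{Proof of Theorem \ref{Th2}.}
The assumption on $\mu$ means that $\zeta>0$. By (\ref{rule}), the probability that no new index appears after time $N\geq2$ is at most $\prod_{n\geq N}(1-\zeta/n)=0$. So almost surely $\mu$ has infinitely many atoms, and at least one of them is kept. Take $y_\alpha=1-\eta_\alpha$, so that $1-\bar y>0$ is the denominator in (\ref{deleted}). As $s\uparrow1$,
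$$
\la f\ra_s=\frac{\bigl\la f\prod_{\ell\leq n}(1-sy_{\alpha^\ell})\bigr\ra}{(1-s\bar y)^n}
\longrightarrow
\frac{\bigl\la f\prod_{\ell\leq n}\eta_{\alpha^\ell}\bigr\ra}{(1-\bar y)^n}=\la f\ra'
$$
almost surely. Since $|\la f\ra_s|\leq\sup|f|$, we can pass to the limit in Theorem \ref{Th1}. \qed

\end{document}
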